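# Tracking a growing expert ensemble: a simpler proof of the regret bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacobs, Shalizi and Clauset bound the tracking regret of a fixed shares forecaster whose ensemble gains one expert per epoch. Their proof passes through a second forecaster, run over all sequences of experts. Direct proofs are known for fixed ensembles, but these too rest on Hoeffding's lemma.

We prove the bound, with the same constants, without invoking any outside result. The proof follows a single weight, as Herbster and Warmuth did. It replaces the usual argument behind Hoeffding's lemma by a one-variable inequality of Delyon, applied around the midpoint of the loss range and verified by taking one derivative.

## 1 Introduction

When the mechanism behind a time series drifts or breaks, a model fitted to the whole past may do worse than one fitted to recent data. Jacobs, Shalizi and Clauset [10] hedge against this by starting a new model, or *expert*, every $\tau$ rounds, and combining the experts with a version of the fixed shares forecaster [7]. Their main theorem [10, §3.5] says that the combination does nearly as well as any sequence of experts that seldom switches.

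A proof of this theorem has two jobs: it must account for the switches, and it must produce the term $\eta n/8$ that pays for learning at rate $\eta$. A short method is already known for the first job. The second contains all of the analysis, and is normally left to a citation. Here we simplify the second, so that both can be done in full in a few lines.

### 1.1 Prediction with a growing set of experts

Fix an integer $\tau\ge1$, and let $N_t=1+\lfloor t/\tau\rfloor$ be the number of experts at time $t\geq 0$. The $q$th *epoch* consists of the times with $N_t=q$.

**The game** For $t=1,\dots,n$:

1. **Forecaster** chooses a distribution $\mathbf p_t=(p_{1,t},\dots,p_{N_t,t})$ and draws an expert from it.
2. **Environment** reveals an outcome $Y_t$, and each expert $i\le N_t$ suffers a loss $\ell(i,Y_t)\in[0,1]$.
3. **Forecaster** is charged the expected loss $\bar\ell(\mathbf p_t,Y_t)=\sum_i p_{i,t}\,\ell(i,Y_t)$.

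An *action sequence* is any $i_1,\dots,i_n$ with $1\le i_t\le N_t$. The *tracking regret* against it is

$$R(i_1,\dots,i_n)=\sum_{t=1}^n r_t,\qquad r_t=\bar\ell(\mathbf p_t,Y_t)-\ell(i_t,Y_t).$$

We set $i_0=1$, the only expert at time $0$, and call round $t$ a *switch* if $i_t\ne i_{t-1}$. Let $m_q$ be the number of switches in epoch $q$, and let $m=\sum_q m_q$.

### 1.2 Related results

We record two results for comparison. Neither is assumed below.

**Theorem (Herbster & Warmuth [7], in the form given by [4, Theorem 2])** *With a fixed ensemble of $N$ experts, the regret of the fixed shares forecaster against a sequence with $m$ switches in rounds $2,\dots,n$ is at most*

$$\frac{m+1}{\eta}\ln N+\frac1\eta\ln\frac1{\alpha^m(1-\alpha)^{n-m-1}}+\frac\eta8 n .$$

**Lemma (Hoeffding [8])** *If $X$ takes values in $[0,1]$, then $\ln \mathbf E\,e^{sX}\le s\,\mathbf EX+s^2/8$ for every real $s$.*

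## 2 Shortening the Argument

The proof in [10], and its later version in [12], follow the textbook route [5, §5.2], which goes back to Vovk [13]. One puts a prior on all action sequences, proves by induction that exponential weighting over these sequences reproduces fixed shares, and applies the loss bound for exponential weights. That bound in turn needs Hoeffding's lemma. Mourtada and Maillard [11], who treat general growing ensembles under exp-concave losses, also work with priors on sequences. So does Hu [9], who allows arbitrary sharing distributions.

The sequences can be avoided. For a fixed ensemble, Herbster and Warmuth [7] simply follow the weight of whichever expert the comparison sequence is using. Related direct analyses appear in [1, 3, 4]. The idea carries over readily to a growing ensemble, and together with Hoeffding's lemma it gives the simplest earlier route that we know.

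Written out in full, much of that route is the proof of Hoeffding's lemma, which has two standard forms. The first [8] uses convexity to reduce to the two-variable inequality $\ln(1-\mu+\mu e^s)-\mu s\le s^2/8$. It then differentiates twice, bounds the second derivative by $1/4$, and applies Taylor's theorem. The second [2, Lemma 2.2] differentiates $\ln\mathbf Ee^{sX}$ twice, recognizes a variance under a tilted distribution, bounds that variance, and integrates back.

We do none of this. The forecaster is unchanged when a constant is added to all losses, so we measure losses from $1/2$. Delyon's inequality [6] then places the exponential below a straight line, and a straight line can be averaged exactly. The constant appears as $\frac1{12}+\frac1{24}=\frac18$.

| Proof | Cost of switches | The term $\eta n/8$ |
|---|---|---|
| [10], [12] | prior on sequences and an equivalence theorem | exponential weights bound, via Hoeffding's lemma |
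| [4], [7], adapted | follow one weight | Hoeffding's lemma: a reduction or change of measure, two derivatives, a curvature bound, Taylor's theorem |
| This paper | follow one weight | one derivative of a function with no parameters, and $1+u\le e^u$ |

Following one weight is Herbster and Warmuth's idea, and inequality (5) below is Delyon's. Our contribution is the step from (5) to (6), which obtains Hoeffding's estimate, with its exact constant, by centering at the midpoint rather than the mean. We have not seen this derivation elsewhere. The whole saving over the second row of the table lies in this step.

## 3 Analyzing the Forecaster

### 3.1 The fixed shares forecaster on a growing ensemble

The parameters are a learning rate $\eta>0$ and a share $\alpha\in[0,1]$. We keep the weights normalized. Start with $v_{1,0}=1$, and let $v_{i,t}=0$ whenever $i>N_t$.

**For** $t=1,\dots,n$:

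1. Share among the experts now present, and play
$$p_{i,t}=\frac{\alpha}{N_t}+(1-\alpha)\,v_{i,t-1},\qquad i=1,\dots,N_t. \tag{1}$$
2. Observe $Y_t$, and set
$$v_{i,t}=\frac{p_{i,t}\,e^{-\eta\ell(i,Y_t)}}{\sum_{j=1}^{N_t}p_{j,t}\,e^{-\eta\ell(j,Y_t)}},\qquad i=1,\dots,N_t. \tag{2}$$

All we will need from (1) is that $\mathbf p_t$ is a probability vector with

$$p_{i,t}\ge\max\Big\{\frac{\alpha}{N_t},\ (1-\alpha)\,v_{i,t-1}\Big\},\qquad i=1,\dots,N_t. \tag{3}$$

**The weight of a new expert** Rule (1) applies the transition weights used in the proof in [10] (equation (5) there), so a new expert enters with probability $\alpha/N_t$. The later version [12] makes this choice explicit. The pseudocode in [10] also has a free entry weight $\beta$, which appears in neither the tracking bound nor its proof. Appendix A shows that the bound cannot hold for arbitrary $\beta$, and that our proof covers the pseudocode too when the entry probability is $\alpha/N_t$.

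### 3.2 The tracking regret bound

**Theorem (Jacobs, Shalizi & Clauset, 2010, §3.5)** *For every $n\ge1$, every sequence of outcomes and every action sequence, the forecaster (1)–(2) satisfies*

$$R(i_1,\dots,i_n)\le\frac1\eta\ln\frac1{\alpha^m(1-\alpha)^{n-m}}+\frac1\eta\sum_q m_q\ln q+\frac\eta8n. \tag{4}$$

*The same holds if (1) is replaced by any choice of probability vectors satisfying (3).*

For $\alpha\in\{0,1\}$ we read $0^0=1$ and $\ln(1/0)=\infty$.

**Preliminaries** For every real $x$ we have Delyon's inequality,

$$e^x\le\Big(1+x+\frac{x^2}3\Big)e^{x^2/6}. \tag{5}$$

To prove it, let $h(x)=(1+x+x^2/3)\,e^{x^2/6-x}$. Then

$$h'(x)=\Big[1+\frac{2x}3+\Big(1+x+\frac{x^2}3\Big)\Big(\frac x3-1\Big)\Big]e^{x^2/6-x}=\frac{x^3}9\,e^{x^2/6-x}$$

has the sign of $x$, so $h(x)\ge h(0)=1$.

**Proof** Fix a round $t$. Put $x_i=\eta\big(\tfrac12-\ell(i,Y_t)\big)$ and $\bar x=\sum_i p_{i,t}x_i$. Since $x_i^2\le\eta^2/4$, and both factors on the right of (5) are positive, we have $e^{x_i}\le(1+x_i+\eta^2/12)\,e^{\eta^2/24}$. Averaging over $i$ and using $1+u\le e^u$,

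$$\sum_i p_{i,t}\,e^{x_i}\le\Big(1+\bar x+\frac{\eta^2}{12}\Big)e^{\eta^2/24}\le e^{\bar x+\eta^2/8}. \tag{6}$$

Let $c_t=\alpha/N_t$ if round $t$ is a switch, and $c_t=1-\alpha$ otherwise. No weight exceeds $1$, so in either case (3) gives

$$p_{i_t,t}\ge c_t\,v_{i_{t-1},t-1}. \tag{7}$$

Multiply the numerator and denominator of (2) by $e^{\eta/2}$. By (6), (7) and $x_{i_t}-\bar x=\eta r_t$,

$$v_{i_t,t}=\frac{p_{i_t,t}\,e^{x_{i_t}}}{\sum_i p_{i,t}\,e^{x_i}}\ \ge\ c_t\,e^{\eta r_t-\eta^2/8}\,v_{i_{t-1},t-1}.$$

Apply this for $t=1,\dots,n$, starting from $v_{i_0,0}=1$:

$$1\ge v_{i_n,n}\ge e^{\eta R(i_1,\dots,i_n)-n\eta^2/8}\,(1-\alpha)^{n-m}\prod_q\Big(\frac\alpha q\Big)^{m_q}.$$

Taking logarithms gives (4). ∎

The spacing of the arrivals played no part, so the theorem holds for any nondecreasing sequence $N_t$ with $N_0=1$. The argument treats each realized sequence of losses separately, so the environment may be adversarial.

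### 3.3 Corollary: Tuning $\eta$ and $\alpha$

**Corollary (after [10, §3.6])** *Let $1\le m\le n-2$ and $S\ge0$, and let $H(x)=-x\ln x-(1-x)\ln(1-x)$. Set*

$$\alpha=\frac m{n-1},\qquad C=(n-1)H(\alpha)-\ln(1-\alpha)+S,\qquad \eta=\sqrt{\frac{8C}n}.$$

*Then $R(i_1,\dots,i_n)\le\sqrt{nC/2}$ for every action sequence with $m$ switches and $\sum_q m_q\ln q\le S$. If $m\le(n-1)/2$, then "$m$ switches" may be replaced by "at most $m$ switches".*

**Proof** For this $\alpha$,

$$-m\ln\alpha-(n-m)\ln(1-\alpha)=(n-1)H(\alpha)-\ln(1-\alpha).$$

So the right side of (4) is at most $C/\eta+\eta n/8=\sqrt{nC/2}$. If $\alpha\le1/2$, lowering the number of switches does not increase the first term of (4). ∎

The choice $S=m\ln N_n$ is always large enough.

## 4 Conclusion

The tracking bound for a growing ensemble follows from one inequality per round: the weight of the comparison expert is multiplied by at least $c_t\,e^{\eta r_t-\eta^2/8}$, and it can never exceed one. Proving that inequality from first principles takes one derivative and one average.

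## 5 Future work

Inequality (5) holds on the whole real line, and boundedness entered only through $x_i^2\le\eta^2/4$. It would be useful to know whether keeping the terms $x_i^2$ leads to an equally short treatment of unbounded losses with an adaptive learning rate.

## Appendix A

### Allowing a separate entry weight

The proof in Section 3 does not depend on this appendix, which treats the pseudocode of [10, §3.2].

That pseudocode keeps unnormalized weights, with total $W_{t-1}$ before round $t$. In an *entry round*, where $\tau$ divides $t$, it multiplies these by $1-\beta$ and gives the new expert weight $\beta$. We read its loss update as multiplying the weight with which each expert $i$ was just played by $e^{-\eta\ell(i,Y_t)}$. After normalization this is (1)–(2), except that in an entry round, with $N=N_t$,

$$p_{N,t}=b_t,\qquad p_{i,t}=(1-b_t)\Big(\frac{\alpha}{N-1}+(1-\alpha)\,v_{i,t-1}\Big)\quad(i<N). \tag{8}$$

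Here $b_t=\beta/\big(\beta+(1-\beta)W_{t-1}\big)$ is the entry probability. It equals $\beta$ if the weights are kept normalized.

**Theorem** *For the forecaster with entry rule (8):*

*(a) If $\beta$ is chosen in each entry round so that $b_t=\alpha/N_t$, then (4) holds unchanged.*

*(b) For any $\alpha,\beta\in(0,1)$, (4) holds after adding $\frac1\eta\sum_t\ln(1/\kappa_t)$ to its right side. The sum is over entry rounds, with $\kappa_t=1-b_t$ if $i_t<N_t$, and $\kappa_t=N_tb_t/\alpha$ if $i_t=N_t$.*

*(c) For each fixed $\beta\in(0,1]$, the unchanged bound (4) fails for some $\alpha$ and $\eta$.*

**Proof** (a) Write $b=\alpha/N$. Since $1-b\ge(N-1)/N$, we have $(1-b)\alpha/(N-1)\ge b$. For $i<N$, put $u=(1-\alpha)v_{i,t-1}\in[0,1]$. Then (8) gives

$$p_{i,t}\ge b+(1-b)u\ge\max\{b,u\}.$$

Also $p_{N,t}=b$ and $v_{N,t-1}=0$. So (3) holds, and the theorem of Section 3.2 applies.

(b) In an entry round, (8) gives $p_{i_t,t}\ge\kappa_t c_t\,v_{i_{t-1},t-1}$. For $i_t<N$ this uses $\alpha/(N-1)\ge\alpha/N$. For $i_t=N$ the round is a switch, and $\kappa_tc_t=b_t$. Use this inequality in place of (7) in the entry rounds.

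(c) Take $n=\tau$. Give expert 1 loss $0$ throughout, and give expert 2 loss $1$ in round $\tau$. Then $W_{\tau-1}=1$, so $b_\tau=\beta$, and the regret against the constant sequence $1,\dots,1$ is $\beta$. With $\alpha=\eta^2$, the right side of (4) is

$$\frac\tau\eta\ln\frac1{1-\eta^2}+\frac{\eta\tau}8,$$

which tends to $0$ as $\eta\to0$. ∎
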